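# Identification of an anisotropic, space-dependent relaxation kernel from two boundary measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A body with memory is driven through a part Γ of its boundary for a time $T$ and is then released from the state it has reached. The flux through Γ is recorded for a time $T$ in each phase. We prove that these two measures determine a fully anisotropic relaxation kernel $N(x,t)$, up to a time-independent change of variables, on the optimal set $t+\operatorname{dist}(x,\Gamma)<T$. The set Γ is arbitrary, the shape of the body and the propagation speed are unknown, and no geometric condition is imposed. The kernel is smooth, and analytic in $t$ near $t=0$. The first measure alone is not sufficient.

## 1 Introduction

Heat conduction with memory, non-Fickian diffusion and viscoelastic shear waves in a general material are described by

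$$w'(x,t)=\nabla\cdot\int_0^tN(x,t-s)\nabla w(x,s)\,ds,\qquad x\in\Omega\subset\mathbb R^d. \tag{1.1}$$

The *relaxation kernel* $N$ is a symmetric matrix. We call $w$ the temperature and $-\int_0^tN(x,t-s)\nabla w(x,s)\,ds$ the flux.

For a homogeneous isotropic material, Pandolfi [13] reduced the identification of the scalar kernel $N(t)$ to a linear deconvolution. He uses two measures of the flux: one under a boundary input, and one after release from a temperature prepared through the boundary. His motivation is nondestructive testing, where one would also like to see how the material varies from point to point. We show that measures of these two kinds, taken for all inputs on one patch, solve this general problem.

Earlier work on space-dependent kernels uses only measures of the first kind. Memory in lower order terms is treated in [3, 6]. For memory in the principal part, Romanov [16] and Covi, de Hoop and Salo [4] recover an isotropic speed and the Taylor coefficients of the kernel at $t=0$, assuming that the travel time metric is simple or admits a convex foliation. See [7] for singular kernels. The recent solution of the anisotropic Calderón problem [12, 19] concerns one frequency at a time. Applied to (1.1), it needs an infinite observation time and gives changes of variables which depend on the frequency. Section 2 shows that this dependence really occurs. Our data are larger than those in these papers, and the second measure is what removes this obstruction.

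We use the boundary control method of Belishev and Kurylev [1, 8]. It needs two ingredients: inner products of the states, and approximate controllability in the sharp time. When the relaxation law is the same at every point, the inner products follow from a Blagoveshchenskii equation [14]. That derivation fails for a general $N(x,t)$. Our starting observation is that *Pandolfi's release measure gives these inner products for every kernel*. Controllability of heterogeneous systems with memory was studied in [18] under geometric conditions. The version we need is proved in the Appendix.

### 1.1 The assumptions

The region Ω is bounded and connected, with $C^\infty$ boundary, and $d\ge2$. The set $\Gamma\subset\partial\Omega$ is nonempty and relatively open. We assume:

**(A1)** $N\in C^\infty(\overline\Omega\times[0,\infty))$ is real and symmetric, and $N(x,0)$ is positive definite.

**(A2)** For some $r>0$, the map $[0,r)\ni t\mapsto N(\cdot,t)\in C^1(\overline\Omega)$ extends holomorphically to $|t|<r$.

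This includes the generalized Maxwell kernels $\sum_{k=1}^nA_k(x)e^{-b_k(x)t}$ with smooth coefficients. Since $r$ is arbitrarily small, the kernel is not determined by its Taylor series. Assumption (A2) is used only for controllability, and we do not know whether Theorem 1 holds without it.

As in [13], "release" means that (1.1) restarts from the prepared temperature *with no past history*. This is an idealization: merely switching off the input would only prolong the first measure. Section 2 gives an equivalent datum which does not involve a release.

## 2 Notations, main result and informal description of the algorithm

Functions of time are extended by zero for $t<0$. The star denotes convolution in time, the hat the Laplace transform, and $H$ the Heaviside function. We put
$$L(t)=\nabla\cdot N(\cdot,t)\nabla,\qquad L_0=L(0),\qquad K(t)=L'(t)\quad(t\ge0).$$
Only bounded time intervals matter, so we may assume $N=0$ for large $t$.

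Distances are measured along paths in $\overline\Omega$, in the metric $g=N(x,0)^{-1}$. We write
$$\Omega(E,a)=\{x\in\Omega:\operatorname{dist}(x,E)<a\}.$$

An *input* is a real function $f\in C_c^\infty(\Gamma\times(0,\infty))$. The solution with boundary value $f$ and zero initial value is $w^f$. The solution with zero boundary value and initial value $\xi\in L^2(\Omega)$ is $w_\xi$. Their outward fluxes $-\nu\cdot N*\nabla w$ are $Y^f$ and $y_\xi$, the latter as a distribution.

We recall the standard properties of the direct problem (cf. [5]). The function $w^f$ is smooth. By the energy estimate and elliptic regularity, the second primitive $V_\xi=(tH)*w_\xi$ belongs to $C(H^2)\cap C^1(H^1)\cap C^2(L^2)$ for $t\ge0$. It solves
$$L_0V-V''+K*V=-\xi H. \tag{2.1}$$
The Laplace transform leads to the operator
$$P(s)=\nabla\cdot s\hat N\nabla-s^2,\qquad s\hat N=N(\cdot,0)+O(|s|^{-1}),\quad \partial_s(s\hat N)=O(|s|^{-2}). \tag{2.2}$$
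If Φ is Lipschitz and $\sup|\nabla\Phi|_g<1$, then $-\bar s\,e^{s\Phi}P(s)e^{-s\Phi}$ is coercive on $H^1_0$ for large $\operatorname{Re}s$. By the Paley–Wiener theorem, supports therefore propagate with $g$-speed at most 1.

Finally, let $v'-L*v=S$, with zero past and zero boundary value, and let $y$ be the flux of $v$. Green's formula for the Laplace transforms gives
$$\int_\Gamma y*m\,d\sigma=\int_\Omega S*w^m\,dx\quad\text{for every input }m. \tag{2.3}$$
For $S=\xi\,\delta(t)$ this becomes
$$\int_\Gamma(y_\xi*m)(t)\,d\sigma=\int_\Omega\xi\,w^m(t)\,dx. \tag{2.4}$$

The two measures are
$$\Lambda_Tf=Y^f\big|_{\Gamma\times\{t<T\}},\qquad R_Tf=y_\xi\big|_{\Gamma\times\{t<T\}}\quad\text{with }\xi=w^f(T).$$
By (2.4) and polarization, knowing $R_T$ is the same as knowing the number $\int_\Omega|w^f(T)|^2dx$ for each input. In viscoelasticity, with $w$ the velocity, this is twice the kinetic energy at time $T$.

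**Theorem 1.** *Let $(\Omega_1,N_1)$ and $(\Omega_2,N_2)$ satisfy the assumptions, with the same patch Γ, and let $T>0$. Suppose that they have the same $\Lambda_T$ and the same $R_T$. Then there is a diffeomorphism*
$$F:\Omega_1(\Gamma,T)\to\Omega_2(\Gamma,T),$$
*smooth up to Γ and equal to the identity on Γ, such that $|\det DF|=1$ and*
$$N_2(F(x),t)=DF(x)\,N_1(x,t)\,DF(x)^{\mathsf T}\qquad\text{for }0\le t<T-\operatorname{dist}_1(x,\Gamma). \tag{2.5}$$
*If both kernels are scalar and the bodies lie on the same side of Γ, then $F$ is the identity.*

In particular, the whole body is identified once $T$ exceeds the largest travel time from Γ.

**The conclusion is optimal.** A volume preserving change of variables of the body which fixes Γ changes neither measure. Moreover, $w^f(x,t)=0$ for $t<\operatorname{dist}(x,\Gamma)$. Hence, up to time $T$, the function $w^f$ depends only on the values of $N$ on the set in (2.5). By (2.4), so do both measures.

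**The second measure is needed.** Let Ω be the unit ball and let $\alpha\in C_c^\infty(\Omega)$ be radial and nonzero. Put $B=(-x_2,x_1,0,\dots,0)^{\mathsf T}(\nabla\alpha)^{\mathsf T}$, so that $B^2=0$, and
$$N_1=e^{-t}I,\qquad N_2=e^{-t}\Big[I-t(B+B^{\mathsf T})+\tfrac{t^2}2BB^{\mathsf T}\Big].$$
For $s>0$, let $F_s$ rotate $(x_1,x_2)$ through the angle $\alpha(x)/(s+1)$. This map preserves volume and is the identity near $\partial\Omega$. Also
$$DF_s^{-1}\hat N_1DF_s^{-\mathsf T}=\frac1{s+1}\Big(I-\frac B{s+1}\Big)\Big(I-\frac B{s+1}\Big)^{\mathsf T}=\hat N_2 .$$
Tartar's change of variables argument (see [9]), applied for each $s$, shows that the two maps $\Lambda_T$ agree for $\Gamma=\partial\Omega$ and every $T$. Yet (2.5) at $t=0$ would force $F$ to be the identity, while $N_1\ne N_2$. For small α the second material is dissipative too, since $\operatorname{Re}\hat N_2>0$ on the imaginary axis.

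**Informal description.** The identification has three steps.

1. Formula (2.4) gives the inner products of the states $w^f(t)$, $t\le T$.
2. Least squares problems for these inner products give the orthogonal projections onto domains of influence. These locate the points of the body and the values of $w^f$ there, up to a factor which the first measure removes.
3. Once the temperatures are known, (1.1) is, at each point $x$, a system of *linear* Volterra equations of the first kind for $N(x,\cdot)$ and its divergence. Lemma 3 shows that it determines them for $t<T-\operatorname{dist}(x,\Gamma)$.

We justify these steps in the form of a uniqueness proof. We make no claim about stability.

## 3 Justification of the algorithm

We use the following controllability result, proved in the Appendix.

**Theorem 2.** *Let $\xi\in L^2(\Omega)$ and $a>0$, and let $\gamma\subset\partial\Omega$ and $O\subset\Omega$ be nonempty and open.*

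*(i) $y_\xi=0$ on $\gamma\times\{t<a\}$ if and only if $\xi=0$ on $\Omega(\gamma,a)$.*

*(ii) $w_\xi=0$ on $O\times(0,a)$ if and only if $\xi=0$ on $\Omega(O,a)$.*

By (2.4), part (i) says that the states $w^f(a)$, with $f$ supported in γ, are dense in $L^2(\Omega(\gamma,a))$. We also use Lemma 5 of the Appendix, which concerns solutions starting from rest.

**First we study the deconvolution step.** At an interior point, the only second order relations satisfied by all the temperatures are multiples of (1.1).

**Lemma 3.** *Let $\gamma\subset\Gamma$ be open and $x_0\in\Omega(\gamma,T)$. Let $\mathcal A(t)=\sum_{|\alpha|\le2}a_\alpha(t)\partial_x^\alpha$ have coefficients continuous on $[0,\infty)$. Suppose that $(\mathcal A*w^f)(x_0,t)=0$ for $t\le T$ and all inputs supported in γ. Put $b=-H*a_0$. Then, as differential operators at $x_0$,*
$$\mathcal A=a_0+b*L\qquad\text{for }t<T-\operatorname{dist}(x_0,\gamma).$$
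*In particular, $w^f(x_0,t)\ne0$ for some such input and some $t\le T$.*

*Proof.* After convolution with a mollifier supported in $t>0$, we may assume that the $a_\alpha$ are smooth on $\mathbb R$. Let $v$ solve
$$v'-L*v=\sum a_\alpha(t)(-\partial)^\alpha\delta_{x_0}$$
with zero past and zero boundary value. By transposition and elliptic regularity for (2.2), $v$ is smooth in $t$ with values in a fixed Sobolev space, and smooth away from $x_0$. By (2.3), its flux vanishes on γ for $t<T$.

Fix $T'<T-\operatorname{dist}(x_0,\gamma)$. Since $d\ge2$, removing $x_0$ does not change distances. Lemma 5 shows that, near $x_0$ and for $t<T'$, $v$ is supported at $x_0$. So it is a finite sum $\sum_{|\beta|\le n}b_\beta(t)\partial^\beta\delta_{x_0}$.

If $n\ge1$, the terms of order $n+2$ in the equation give
$$\big(N(x_0,\cdot)\eta\cdot\eta\big)*\sum_{|\beta|=n}b_\beta\eta^\beta=0,\qquad\eta\in\mathbb R^d.$$
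As $N(x_0,0)>0$, these coefficients $b_\beta$ vanish. Hence $v=-b(t)\delta_{x_0}$ for some $b$, and the equation reads $\mathcal A=-b'+b*L$. This proves the formula. The choice $\mathcal A=1$ violates it, which proves the last statement. ∎

**Now we study the second measure.** Consider the two bodies of Theorem 1 and the real spaces $\mathcal H_j=L^2(\Omega_j(\Gamma,T))$. By (2.4) and Theorem 2, the map $w_1^f(T)\mapsto w_2^f(T)$ extends to a unitary operator $J:\mathcal H_1\to\mathcal H_2$. Delaying the inputs, we get
$$Jw_1^f(t)=w_2^f(t),\qquad t\le T. \tag{3.1}$$
We must prove that $J$ is a change of variables.

Let $F:O_1\to O_2$ be a diffeomorphism between connected open subsets of the $\Omega_j(\Gamma,T)$. We say that $J$ is *local over $F$* if $J1_E=1_{F(E)}J$ for all Borel sets $E\subset O_1$. Testing on simple functions then gives, for all $\phi\in\mathcal H_1$,
$$(J\phi)\circ F=h\phi\ \text{ on }O_1,\qquad h=(J1_{O_1})\circ F,\qquad h^2|\det DF|=1. \tag{3.2}$$
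In particular $w_2^f\circ F=hw_1^f$, so $h$ is smooth by the last statement of Lemma 3. Put
$$\tilde N=DF^{-1}(N_2\circ F)DF^{-\mathsf T},\qquad k=1/h,\qquad q=-h\,\nabla\cdot(\tilde N\nabla k),\qquad b=-H*q.$$

**Lemma 4.** *If $J$ is local over $F$, then for $x\in O_1$ and $t<T-\operatorname{dist}_1(x,\Gamma)$,*
$$\tilde N=N_1+b*N_1,\qquad\nabla_xq=0. \tag{3.3}$$
*So $q_0=q(x,0)$ is constant, and*
$$\nabla\cdot(N_1(\cdot,0)\nabla k)+q_0k=0. \tag{3.4}$$
*If $h=1$ on a nonempty open set, then $h\equiv1$ and (2.5) holds on $O_1$.*

*Proof.* The function $u=w_2^f\circ F$ solves $k^2u'=\nabla\cdot(k^2\tilde N*\nabla u)$. We substitute $u=w_1^f/k$ and subtract the equation of $w_1^f$:
$$\nabla\cdot\big((\tilde N-N_1)*\nabla w_1^f\big)+q*w_1^f=0.$$
Lemma 3 gives $\tilde N-N_1=b*N_1$ and $\operatorname{div}(\tilde N-N_1)=b*\operatorname{div}N_1$. Comparing the divergence of the first equality with the second, we find $N_1*\nabla b=0$, hence $\nabla b=0$. This proves (3.3) and (3.4).

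If $h=1$ on an open set, then $q_0=0$, and elliptic unique continuation gives $k\equiv1$. So $b=0$. ∎

**The first measure fixes the factor $h$ near Γ.** By (3.1) and Theorem 2, $J$ maps $L^2(\Omega_1(\gamma,a))$ onto $L^2(\Omega_2(\gamma,a))$ for open $\gamma\subset\Gamma$ and $a\le T$. So it intertwines multiplication by the functions $\min\{\operatorname{dist}_j(\cdot,\gamma),T\}$, and by bounded Borel functions of finitely many of them.

Fix a coordinate disc $\gamma_0\Subset\Gamma$ and a small $a_0<T$. For a disc $\gamma\subset\gamma_0$ and $a\le a_0$, the set
$$\{x\in\Omega_j:\operatorname{dist}_j(x,\gamma)=\operatorname{dist}_j(x,\Gamma)<a\}$$
is $\overline\gamma\times(0,a)$ in boundary normal coordinates. These sets generate the Borel sets. Hence $J$ is local over the map $F$ which identifies points of $\gamma_0\times(0,a_0)$ having the same coordinates.

Both $F$ and $h=\pm|\det DF|^{-1/2}$ are smooth up to $\gamma_0$. There $h=1$, because both temperatures equal $f$. Thus $Y_2^f=-\nu\cdot\tilde N*\nabla(hw_1^f)$ on $\gamma_0$. The equality $Y_1^f=Y_2^f$ and (3.3) give
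$$b*Y_1^f=(\nu\cdot\tilde N\nabla h)*f\qquad\text{on }\gamma_0,\quad t<T-a_0,$$
where $b$ does not depend on $x$.

Take $f=f_0(x)f_1(t)$ with $0\ne f_0\in C_c^\infty(\gamma_0)$, integrate against $f_0$, and let $f_1$ tend to δ. For real $s\to+\infty$ we obtain, with some $c>0$,
$$-\hat b(s)\,\mathcal E(s)=\int_{\gamma_0}\big(\nu\cdot\hat{\tilde N}(s)\nabla h\big)f_0^2\,d\sigma+O(e^{-cs}), \tag{3.5}$$
where
$$\mathcal E(s)=\min_{u|_{\partial\Omega_1}=f_0}\int_{\Omega_1}\big(\hat N_1\nabla u\cdot\nabla u+su^2\big)\,dx.$$
The trace inequality bounds $\mathcal E(s)$ below by a positive constant. A test function supported in a layer of width $1/s$ bounds it above.

Since $\hat b=-q_0s^{-2}+O(s^{-3})$, the term of order $s^{-1}$ on the right of (3.5) vanishes for every $f_0$. So the conormal derivative of $h$ vanishes, and $\nabla h=0$ on $\gamma_0$. Then (3.5) gives $q_0=0$. Now $k$ and the constant 1 solve (3.4) with the same Cauchy data. Therefore $h\equiv1$.

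**Continuation into the body.** Let $\mathcal M$ be the union of all the sets $O_1$ on which $J$ is local with $h=1$. The corresponding maps are determined by $J$, so they define a single map $F$ on $\mathcal M$. It is injective, because $J$ preserves orthogonality. It preserves volume and satisfies (2.5), so it is a local isometry from $g_1$ to $g_2$. We have just seen that $\mathcal M$ contains a one-sided neighbourhood of Γ.

Suppose that $\mathcal M\ne\Omega_1(\Gamma,T)$. Then there is a unit speed path $c$ of length $l<T$ with
$$c(0)\in\Gamma,\qquad c((0,l))\subset\mathcal M,\qquad x_1=c(l)\in\Omega_1\setminus\mathcal M.$$
The path $F\circ c$ has unit speed and tends to a point $x_2\in\overline\Omega_2$. By continuity, $w_1^f(x_1,t)=w_2^f(x_2,t)$ for $t\le T$. If $x_2$ were on $\partial\Omega_2$, this would contradict Lemma 3 for $\gamma=\Gamma\setminus\{x_2\}$. Hence $x_2\in\Omega_2$.

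Choose $\varrho>0$ such that $l+5\varrho<T$ and the balls of radius $5\varrho$ about the $x_j$ are interior and geodesically convex. Let $p_1=c(l')$, with $0<l'<l$ and $l-l'<\varrho$, and let $p_2=F(p_1)$.

For $\xi\in\mathcal H_1$, consider on $\mathcal M$ the function
$$v=V_{2,J\xi}\circ F-V_{1,\xi}.$$
By (3.2) and (2.5), it solves the homogeneous equation of the first body for $t<T-\operatorname{dist}_1(x,\Gamma)$. It vanishes on Γ. So does its flux for $t<T$, by (2.4) and the unitarity of $J$. Lemma 5, used along $c$, gives $v=0$ for $t<3\varrho$ on a neighbourhood of $p_1$ which does not depend on ξ.

We apply Theorem 2(ii) to small balls in this neighbourhood. For $p$ near $p_1$ and $a<2\varrho$, it follows that $\xi=0$ on the ball $B_1(p,a)$ if and only if $J\xi=0$ on $B_2(F(p),a)$. So $J$ maps $L^2(B_1(p_1,\varrho))$ onto $L^2(B_2(p_2,\varrho))$. On these spaces it intertwines multiplication by $\operatorname{dist}_1(\cdot,p)^2$ and by $\operatorname{dist}_2(\cdot,F(p))^2$.

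Now differentiate in $p$ at $p_1$, using $\nabla_p\operatorname{dist}(x,p)^2=-2\exp_p^{-1}x$. We see that $J$ intertwines the normal coordinates. Hence it is local over
$$\exp_{p_2}\circ\,DF(p_1)\circ\exp_{p_1}^{-1}\quad\text{on }B_1(p_1,\varrho).$$
Near $p_1$ this map is $F$, and $h=1$. Lemma 4 gives $x_1\in B_1(p_1,\varrho)\subset\mathcal M$, a contradiction.

Thus $\mathcal M=\Omega_1(\Gamma,T)$. The same argument for $J^{-1}$ shows that $F$ is onto $\Omega_2(\Gamma,T)$.

If the kernels are scalar, (2.5) at $t=0$ and $|\det DF|=1$ make $DF$ orthogonal. So $F$ is a rigid motion on each component. Each component is adjacent to Γ, where $F$ is the identity and preserves the inward side. Hence $F$ is the identity. **Theorem 1 is proved.** ∎

## 4 Appendix: unique continuation and controllability

Without memory, Theorem 2 follows from Tataru's theorem [17] and a reflection in time. Memory does not allow this reflection. So we first consider solutions which start from rest, and then we study the initial instant separately.

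### 4.1 Solutions which start from rest

For memory in lower order terms, see [3].

**Lemma 5.** *Let $O$ be open, and let $v\in C((-\infty,T);H^2_{\rm loc}(O))$ vanish for $t<0$. Let $\theta\le T$ be locally 1-Lipschitz for $g$, and suppose that $v'=L*v$ for $t<\theta(x)$. Let $t_v(x)$ be the supremum of the $t\le\theta(x)$ such that $v$ vanishes near $x$ up to time $t$. Then $t_v$ is locally 1-Lipschitz.*

We also use this lemma when $v$ is $H^2$ up to an open set $\gamma\subset\partial\Omega$, on which $v$ and its flux vanish for $t<T$. Then $(\nu\cdot N\nu)*\partial_\nu v=0$, so $\partial_\nu v=0$. We extend $v$ by zero across γ, and $N$ by Seeley's linear extension operator, which preserves (A1) and (A2) near γ. We take $\theta=T$ outside. Thus $t_v\ge T-l$ at the end of any path in $O$ of length $l$ issued from γ.

*Proof.* The function $t_v$ is lower semicontinuous. It suffices to prove that $|\nabla\Phi(x_0)|_g\le1$ whenever Φ is smooth and $t_v-\Phi$ has a local minimum at $x_0$. Indeed, on a small ball about $p$, minimize $t_v+\zeta(\operatorname{dist}(\cdot,p))$, where $\zeta'>1$, $\zeta(a)=(1+\epsilon)a$ on the inner half, and $\zeta\to\infty$ at the rim. The minimum must be at $p$, which gives the Lipschitz bound.

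Suppose instead that $|\nabla\Phi(x_0)|_g>1$. Then $t_v(x_0)<\theta(x_0)$, since θ is 1-Lipschitz. We may assume that the minimum is strict and equal to zero. Cut off $v$ in time slightly after $t_v(x_0)$, and let χ be a spatial cutoff with small support, equal to 1 near $x_0$. Put
$$u(s)=\chi e^{s\Phi}\hat v(s),\qquad P_\Phi=e^{s\Phi}P(s)e^{-s\Phi},\qquad p=P_\Phi u.$$
In a right half-plane, $u$ is holomorphic and polynomially bounded in $H^2$. By the support properties, $p$ and $p'$ are $O(|s|^ne^{-\epsilon\operatorname{Re}s})$ in $L^2$, for some $n$ and $\epsilon>0$. Here primes denote derivatives in $s$.

We claim that $\|u(b)\|$ decays exponentially for real $b\to\infty$. Fix a small $\kappa>0$, suppose $u(b)\ne0$, and let $s$ maximize
$$\log\|u(s)\|-\kappa|s-b|^2/b\qquad\text{on }|s-b|\le b/2.$$
If $s$ is on the circle, or if $\|u(s)\|\le\|p(s)\|+\|p'(s)\|$, the required bound follows. We exclude the remaining case.

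Write $u'=\alpha u+u_\perp$ with $u_\perp\perp u$. Then
$$|\nabla_s\log\|u\||=|\alpha|,\qquad \Delta_s\log\|u\|=2\|u_\perp\|^2/\|u\|^2.$$
At an interior maximum, $|\alpha|\le\kappa$ and $\|u_\perp\|^2\le2\kappa\|u\|^2/b$.

Since $\|p\|\le\|u\|$, elliptic estimates give $\|u\|_{H^j}\le Cb^j\|u\|$ for $j\le2$. Replacing $s\hat N$ by $N(\cdot,0)$ changes $P_\Phi u$ and $P_\Phi^*u$ by $O(b\|u\|)$. After this replacement, $[P_\Phi,P_\Phi^*]$ has order three in $(\nabla,s)$. Hence $\|P_\Phi^*u\|\le Cb^{3/2}\|u\|$.

Differentiating $P_\Phi u=p$ gives $P_\Phi'u=p'-\alpha p-P_\Phi u_\perp$. Therefore
$$|\langle P_\Phi'u,u\rangle|\le(1+C\sqrt\kappa\,b)\|u\|^2.$$
On the other hand, (2.2) and an integration by parts give
$$\operatorname{Re}\langle P_\Phi'u,u\rangle=2\operatorname{Re}s\int(|\nabla\Phi|_g^2-1)|u|^2dx+O(\|u\|^2)\ge cb\|u\|^2.$$
For small κ and large $b$ these inequalities are incompatible. This proves the claim.

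By the Phragmén–Lindelöf theorem, $e^{\delta s}u(s)$ is polynomially bounded in a right half-plane for some $\delta>0$. So $\chi v=0$ for $t<\Phi+\delta$, which contradicts $t_v(x_0)=\Phi(x_0)$. ∎

### 4.2 The initial instant

Let ρ be smooth on a closed ball $B$ centred at $x_0$, with $\rho(x_0)=0$ and $\nabla\rho\ne0$. Put $\psi=-\rho+\mu\rho^2/2$. We need the following form of the classical Carleman inequality.

**Lemma 6.** *There are $\beta\ge1$ and $c>0$, depending only on $L_0$ and ρ, with this property. Let $Q=L_0-\epsilon\partial_t^2$ with $\epsilon=\pm1$, let $\kappa\ge\beta$ and $\mu\ge\kappa/c$, and let $\varphi=\psi(x)+\vartheta(t)$ with ϑ smooth. Let $X\in H^1$, with $QX\in L^2$, have compact support in a fixed bounded part of $B\times\mathbb R$ where $|\mu\rho|\le\frac12$, $|\vartheta'|\le1$ and $|\vartheta''|\vartheta'^2\le1$. Then, for large τ, $u=e^{\tau\varphi}X$ satisfies*
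$$c\mu\tau^3\|u\|^2+\tau\|\nabla_xu\|^2+\tau\!\int(4\vartheta''-\epsilon\kappa-1)|u_t|^2\le\|e^{\tau\varphi}QX\|^2. \tag{4.1}$$

*Proof.* By Friedrichs' lemma we may take $X$ smooth. Let $\mathsf S$ and $\mathsf A$ be the symmetric and antisymmetric parts of $e^{\tau\varphi}Qe^{-\tau\varphi}$. The right side of (4.1) is at least $\|\mathsf Su\|^2+\langle[\mathsf S,\mathsf A]u,u\rangle$. Up to $O(\tau\|u\|\|u\|_{H^1})$, the commutator term is
$$4\tau\!\int\!\big[\psi''(\nabla u,\nabla\bar u)+\vartheta''|u_t|^2\big]+4\tau^3\!\int\!\big[\psi''(\nabla\psi,\nabla\psi)+\vartheta''\vartheta'^2\big]|u|^2.$$
Gradients and Hessians are those of $g$, and $\psi''=\mu\,d\rho\otimes d\rho+O(1)$ uniformly in μ. Computing $\langle\mathsf Su,u\rangle$ gives
$$\int|\nabla_xu|_g^2-\epsilon\|u_t\|^2\le C\tau^2\|u\|^2+\|\mathsf Su\|\|u\|.$$
Multiply this by $\kappa\tau$ and add. For β large and $c$ small we get (4.1). ∎

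We use two further elementary facts. Here $D^2$ denotes all spatial derivatives of order at most two.

**(E)** If $Q=L_0$ or $Q=L_0+\partial_t^2$, and $X$ has compact support, then
$$\|e^{\tau\varphi}D^2X\|\le C\|e^{\tau\varphi}QX\|+C\tau^2\|e^{\tau\varphi}X\|.$$
For large τ, the constant depends on φ only through a bound for its gradient.

**(V)** An integral operator with kernel bounded by $Ce^{-\tau(t-t')^2}$ has norm $O(\tau^{-1/2})$.

**Lemma 7.** *Let $V$ have the regularity of $V_\xi$ and solve (2.1) near $x_0$ for small $t$. If $V$ vanishes there for $\rho<0$, then $\xi=0$ near $x_0$.*

The Gaussian transform below follows Robbiano [15]. The frequency filter is related to Lebeau's FBI inversion formula and to the regularized cutoffs in [11]. The reflection and the final energy estimate are as in the Bukhgeim–Klibanov method [2, 10].

*Proof.* Replace ρ by $\rho+|x-x_0|^2$ and shrink $B$. Then $V$ is supported in $\rho\ge|x-x_0|^2$, so cutoffs at small values of ρ give compact supports. On these supports $-\rho\le\psi\le-\rho/2$.

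Cut off $V$ after a small fixed time $t_0$. The right side of (2.1) becomes a bounded $L^2$-valued function $S$, equal to $-\xi H$ for $t<t_0$. We choose first μ large, then a length $\ell$ small, and finally let $\tau\to\infty$. Put $B'=B\cap\{\rho<400\beta\ell^2\}$.

*Step 1: high time frequencies are small away from $t=0$.* Define
$$X_\lambda(z)=\sqrt{\lambda/\pi}\int e^{-\lambda(z-t)^2}X(t)\,dt.$$
For bounded $X$ we have $X_\lambda(t+iy)=O(e^{\lambda y^2})$. If $X$ is constant on $(t-|y|,t+|y|)$, then $X_\lambda(t+iy)=O(1)$.

Let $\mathcal K(a)$, $a\ge0$, be one of the kernels $K(a-a')$ or $K'(a-a')$, where $0\le a'\le8\ell$. Negative arguments are defined by (A2). All estimates below are uniform in $a'$. In the integral $\int_0^\infty\mathcal K(a)V_\lambda(t+iy-a)\,da$, replace $[0,2t]$ by the polygon with vertices $0$, $iy$, $iy+2t$, $2t$. For $|y|\le t\le10\ell$ this gives
$$(\mathcal K*V)_\lambda(t+iy)=i\int_0^y\mathcal K(i(y-y'))V_\lambda(t+iy')\,dy'+O(1). \tag{4.2}$$

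Fix $t\in[5\ell,10\ell]$. For $|y|<5\ell$, the function $Z(x,y)=V_\lambda(t+iy)$ solves
$$(L_0+\partial_y^2)Z=-i\int_0^yK(i(y-y'))Z(y')\,dy'+O(1).$$
Let ζ be smooth, even and nondecreasing on $[0,\infty)$, with $\zeta=0$ on $[0,3]$ and $\zeta=1$ on $[4,\infty)$. Take
$$M=1000\beta,\qquad\tau=\lambda/M,\qquad\vartheta(y)=-y^2-25M\ell^2\zeta(y/\ell).$$
As $\vartheta''$ is bounded independently of $\ell$, Lemma 6 applies with $\epsilon=-1$ and a fixed $\kappa\ge1+4\max|\vartheta''|$.

Cut off $Z$ in $4\ell<|y|<5\ell$ and in $50M\ell^2<\rho<100M\ell^2$. There $e^{\tau\varphi+\lambda y^2}\le1$, so the errors grow only polynomially. By (4.1), (E) and (V),
$$\|e^{\tau\varphi}D^2Z\|\le C(\tau^{-1/2}+\mu^{-1/2})\|e^{\tau\varphi}D^2Z\|+O(\tau^n).$$
The first term on the right is absorbed for large μ.

On the support of $Z$ in $B'\times\{|y|\le3\ell\}$ we have $-\tau\varphi\le0.41\lambda\ell^2$. The mean value property now gives
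$$\|V_\lambda(t+iy)\|_{H^2(B')}\le Ce^{\lambda\ell^2/2},\qquad6\ell\le t\le9\ell,\quad|y|\le2\ell. \tag{4.3}$$
By (4.2), the same bound holds for $(\mathcal K*V)_\lambda$ in $L^2(B')$.

From now on τ is again a free parameter. Introduce the high-pass filter
$$\Theta X=X-G_\tau*X,\qquad G_\omega(t)=\frac{\sin\omega t}{\pi t}e^{-\omega t^2/2\ell}\quad(t\in\mathbb R).$$
The Fourier transform of $G_\tau$ is the indicator of $[-\tau,\tau]$ convolved with a probability Gaussian of variance $\tau/\ell$. So Θ is a contraction in $L^2$, $\Theta1=O(e^{-\tau\ell/2})$, and $G_\omega\to\delta$ as $\omega\to\infty$. With $\lambda=\omega/2\ell$,
$$\partial_\omega G_\omega(t)=\frac{e^{-\lambda\ell^2}}{2\pi}\sum_\pm\Big(1\pm\frac{it}{2\ell}\Big)e^{-\lambda(t\mp i\ell)^2}.$$
We insert (4.3) and Cauchy's estimates in $\Theta X=\int_\tau^\infty\partial_\omega G_\omega*X\,d\omega$. For each $j$, we find
$$\|\partial_t^j\Theta V(t)\|_{H^2(B')}+\|\Theta(\mathcal K*V)(t)\|_{L^2(B')}=O(e^{-\tau\ell/4}),\qquad7\ell\le t\le8\ell. \tag{4.4}$$
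This bound also holds for $t\le-7\ell$, because $V$ vanishes for $t<0$.

*Step 2: two opposite weights.* Let $U(t)=V'(t)-V'(-t)$, so that $V'=HU$ and $U'(0)=\xi$. For $|t|<t_0$, equation (2.1) gives
$$(L_0-\partial_t^2)U=E(-t)-E(t),\qquad E=K(0)V+K'*V, \tag{4.5}$$
$$L_0V=H(U'-\xi)-K*V. \tag{4.6}$$
Put $\varphi_-=\psi-t^2$ and $\varphi_+=\psi+\beta t^2$. Let $\|X\|_\pm$ be the norm of $e^{\tau\varphi_\pm}X$ in $L^2(B'\times(-8\ell,8\ell))$. We write $A\lesssim A'$ if $A\le CA'+O(e^{-\delta\tau})$ for some $\delta>0$, with $C$ independent of $\mu,\ell,\tau$.

We use the minus norm for unfiltered functions and the plus norm for filtered ones. The following errors are then exponentially small:

- those from a cutoff in $200\beta\ell^2<\rho<400\beta\ell^2$, because there $\varphi_\pm\le-36\beta\ell^2$;
- those from a cutoff in $7\ell<|t|<8\ell$, because there $\varphi_-\le-49\ell^2$, while (4.4) holds and $\varphi_+\le64\beta\ell^2<\ell/8$;
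- those from $|t|\ge t_0$ when Θ is applied to (4.5) and (4.6), by the Gaussian decay of $G_\tau$.

Define
$$e=\tau^{3/2}(\|U\|_-+\|\Theta U\|_+),\qquad k=\|D^2V\|_-+\|D^2\Theta V\|_+,$$
$$p_-=\tau^{1/2}\|\nabla_{x,t}U\|_-,\qquad p_+=\tau^{1/2}\|\nabla_{x,t}\Theta U\|_+.$$

We first estimate the memory. For $\mathcal K=K$ or $K'$,
$$\|\mathcal K*V\|_-+\|\Theta(\mathcal K*V)\|_+\lesssim\tau^{-1/2}k. \tag{4.7}$$
For the first term, and for the part $t\le0$ of the second, this follows from (V), since the weight decreases in time. For $0\le t\le8\ell$, put $\mathcal K_t(a)=\mathcal K(a+t-8\ell)$ and write
$$\Theta(\mathcal K*V)(t)=\Theta(\mathcal K_t*V)(8\ell)-\int_t^{8\ell}\mathcal K(t-t')\Theta V(t')\,dt'.$$
The first term is negligible by (4.4). The integral now runs over the *future*, where $\varphi_+$ is larger, and (V) applies. This proves (4.7).

Apply Lemma 6, with $\epsilon=1$, $\kappa=\beta$ and the weight $\varphi_+$, to $\Theta U$. Both weights are even in $t$, so (4.5) and (4.7) give
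$$\sqrt\mu\,\tau^{3/2}\|\Theta U\|_++p_+\lesssim k. \tag{4.8}$$
With the weight $\varphi_-$ and $u=e^{\tau\varphi_-}U$, the same lemma gives
$$\sqrt\mu\,\tau^{3/2}\|U\|_-+p_-\lesssim k+\tau^{1/2}\|u_t\|.$$

Split $u_t$ at the time frequency $2\tau$. The low part is bounded by $2\tau\|u\|$. For the high part, write $U=\Theta U+G_\tau*U$. The frequencies above $2\tau$ of $e^{-\tau t^2}(G_\tau*U)$ are exponentially small, as is its derivative at these frequencies, by the Gaussian tails of the two Fourier transforms. Since $\varphi_-\le\varphi_+$, we get $\tau^{1/2}\|u_t\|\lesssim e+p_+$. Together with (4.8),
$$\sqrt\mu\,e+p_-+p_+\lesssim k+e. \tag{4.9}$$

Multiplying (4.5) by $e^{2\tau\varphi_-}U'$ and integrating over $t>0$ gives the energy inequality
$$\|e^{\tau\psi}\xi\|_{L^2(B')}\lesssim p_-+k,\qquad\text{hence}\qquad\|\xi\|_-\lesssim\tau^{-1/4}(p_-+k). \tag{4.10}$$

It remains to bound $k$. The commutator of Θ with multiplication by $H$ has a kernel supported in $tt'<0$. This kernel is bounded by
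$$\frac{e^{-\tau(t^2+t'^2)/2\ell}}{\pi(|t|+|t'|)}.$$
For $2\beta\ell<1$, Hilbert's inequality therefore gives
$$\|\Theta(HX)\|_+\lesssim\|\Theta X\|_++\|X\|_-,\qquad X=U,\ U',\ \xi. \tag{4.11}$$
Integrate $V'=HU$ from $0$, and $(\Theta V)'=\Theta(HU)$ inwards from $\pm8\ell$. By (V), (4.4) and (4.11),
$$\tau^2(\|V\|_-+\|\Theta V\|_+)\lesssim e.$$
Now apply (E) to (4.6) and to its filtered version. Using (4.7), (4.10), (4.11) and the smallness of $\Theta1$, we find
$$k\lesssim e+\tau^{-1/4}(p_-+p_++k). \tag{4.12}$$

For large μ and τ, (4.9) and (4.12) show that $e$, $p_\pm$ and $k$ are $O(e^{-\delta\tau})$ for some $\delta>0$. By (4.10), $\|e^{\tau\psi}\xi\|_{L^2(B')}$ decays exponentially too. Since $\psi(x_0)=0$, we conclude that $\xi=0$ near $x_0$. ∎

**Proof of Theorem 2.** The "if" parts express finite speed of propagation. For the converse, in case (i) extend $V_\xi$ and ξ by zero across γ, as in Section 4.1.

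If the conclusion fails, a path of length less than $a$ joins an open set where $V_\xi=0$ for $t<a$ to $\operatorname{supp}\xi$. Take a point $p$ on the path just before it first meets this support. Let $B_p$ be the largest open Euclidean ball about $p$ which is disjoint from the support. This ball is small, and its boundary contains a point $x_0\in\operatorname{supp}\xi$ interior to the (extended) region.

Outside $\operatorname{supp}\xi$ we have $V_\xi'=L*V_\xi$. So Lemma 5 gives $V_\xi=0$ on $B_p$ up to a positive time. Lemma 7 then gives $\xi=0$ near $x_0$, a contradiction. ∎
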